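# A SHARP RESIDUAL CONDITION FOR A THREE-POINT METHOD FOR SOLVING LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Potra's three-point divided difference method near a full-rank solution of a nonlinear least squares problem. Using only a Lipschitz constant $M$ and a center-Lipschitz constant $M_0$ for first-order divided differences, we enlarge the convergence ball of Argyros and Ren. For overdetermined problems in at least three unknowns with $M_0\le M$, we determine exactly the residuals for which there is an invariant convergence ball whose radius depends only on the constants of the problem. For the mean-value divided difference with $M_0=M$, the constant $1/4$ in the residual condition becomes $0.4273\ldots$. For twice continuously differentiable problems with suitably regular divided differences, we give a necessary and sufficient condition for local convergence, apart from one borderline case.

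*2020 Mathematics Subject Classification:* 65K10, 65H10, 49M15.

*Keywords:* nonlinear least squares, three-point method, divided difference, radius of convergence, residual condition.

## 1. Introduction

Let $D\subseteq\mathbb R^i$ be open and convex, and let $F:D\to\mathbb R^j$, $j\ge i$, be continuously differentiable. We seek a solution $x^\star$ of

$$\min_{x\in D} f(x),\qquad f(x)=\tfrac12\|F(x)\|^2. \tag{1.1}$$

A divided difference is a family of matrices satisfying $[x,y;F](x-y)=F(x)-F(y)$ and $[x,x;F]=F'(x)$. The three-point method (TPM) is

$$x_{n+1}=x_n-(A_n^TA_n)^{-1}A_n^TF(x_n),\qquad A_n=A(x_n,x_{n-1},x_{n-2}), \tag{1.2}$$

where

$$A(x,y,z)=[x,y;F]+[z,x;F]-[z,y;F]. \tag{1.3}$$

A standard choice, and the only one when $i=1$, is the *mean-value* divided difference

$$[x,y;F]=\int_0^1F'(y+u(x-y))\,du. \tag{1.4}$$

Potra [9] introduced the method for equations, and Shakhno and Gnatyshyn [11] applied it to (1.1). Argyros and Ren [2, Theorem 2.1] proved local convergence under hypotheses (2.1)–(2.3) below, which involve constants $B,\eta,M,M_0$. They also assumed that $F\in C^2$, that $\|F'(x^\star)\|\le\alpha$, and that the second-order divided differences satisfy

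$$\|[v,x,y;F]-[z,x,y;F]\|\le N\|v-z\|. \tag{1.5}$$

Their radius is positive when $2B(M_0+M)\eta<1$, which for $M_0=M$ is their condition $4BM_0\eta<1$. The variant in [2, Remark 2.5] reaches $B(M_0+M)\eta<1$. Both radii tend to zero as $N\to\infty$.

Later work treats split residuals [12], again with conditions on second-order divided differences, as well as equations in Banach spaces [1] and approximate inverses [13]. For the Gauss–Newton method itself, see [4, 5]. We know of no earlier determination of the best residual constant for (TPM).

We prove three results.

1. Theorem 2.1 removes twice differentiability, (1.5) and $\alpha$, and gives a strictly larger radius than [2, Theorem 2.1]. Its residual condition is $B\kappa\eta<1$, with an explicit $\kappa=\kappa(M_0,M)$. For (1.4) with $M_0=M$, this reads $BM\eta<0.4273\ldots$.
2. Theorem 2.3 shows that $\kappa$ is exact when $j>i\ge3$ and $M_0\le M$, both for arbitrary divided differences and for (1.4). If $B\kappa\eta\ge1$, no radius depending only on $B,\eta,M,M_0$ gives the conclusion of Theorem 2.1, even for $C^\infty$ problems.
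3. Theorem 2.4 concerns $F\in C^2$, under a condition weaker than (1.5). It characterizes the full-rank stationary points that attract (TPM), except when a certain largest eigenvalue equals $1$. It allows arbitrarily large $BM_0\eta$ and degenerate minimizers.

Norms are Euclidean, or the induced operator norms. We write $U(x,r)$ for the open ball, and put $A_\star=F'(x^\star)$ and $e_n=\|x_n-x^\star\|$.

## 2. Local convergence analysis of (TPM)

Our hypotheses, with $M,M_0>0$ and for all $x,y,z\in D$, are

$$A_\star^TF(x^\star)=0,\qquad \|(A_\star^TA_\star)^{-1}\|\le B,\qquad \|F(x^\star)\|\le\eta, \tag{2.1}$$

$$\|[x,y;F]-[x,z;F]\|\le M\|y-z\|, \tag{2.2}$$

$$\|[x,y;F]-A_\star\|\le M_0(\|x-x^\star\|+\|y-x^\star\|). \tag{2.3}$$

For (1.4), which is symmetric in $x$ and $y$, conditions (2.2) and (2.3) are equivalent to

$$\|F'(x)-F'(y)\|\le2M\|x-y\|,\qquad \|F'(x)-A_\star\|\le2M_0\|x-x^\star\|. \tag{2.4}$$

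So in that case we may, and do, take $M_0\le M$.

Put $\beta=\sqrt B$. For $0\le s\le1$ and $0\le\tau\le\frac12$, define $h_s(u)=\sqrt{1-4s^2u(1-u)}$ and

$$\Phi(s,\tau)=4Ms\tau^2+4M_0\int_\tau^1h_s(u)\,du+2M_0(1-2\tau). \tag{2.5}$$

We distinguish three cases.

- **(a)** For an arbitrary divided difference, let $\kappa=2M_0+2\min\{M,2M_0\}$ and $\nu=3M$.
- **(b)** For (1.4), let $\kappa=\min_\tau\max_s\Phi(s,\tau)$ and $\nu=\sqrt2\,M$.
- **(c)** For $i=1$, let $\kappa=M_0+M$ and $\nu=M$.

**Theorem 2.1.** *Assume* (2.1)–(2.3), *let $\kappa,\nu$ be given by one of* (a)–(c), *and suppose that*

$$B\kappa\eta<1. \tag{2.6}$$

*Let $\tilde r$ be the positive root of*

$$Q(r)=B\kappa(\kappa+\nu)r^2+\beta\nu r+B\kappa\eta-1, \tag{2.7}$$

*and let $0<r\le\tilde r$ satisfy $U(x^\star,r)\subseteq D$. Then, from any $x_{-2},x_{-1},x_0\in U(x^\star,r)$, all iterates of* (TPM) *exist, lie in $U(x^\star,r)$ and tend to $x^\star$.*

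*With $\varepsilon_n=\|A_n-A_\star\|$, $d_n=\|A_n-[x_n,x^\star;F]\|$ and $t_n=\max\{e_n,e_{n-1},e_{n-2}\}$, we have*

$$e_{n+1}\le\frac{\beta d_ne_n}{1-\beta\varepsilon_n}+\frac{B\eta\varepsilon_n}{1-B\varepsilon_n^2}\le c(t_n)\,t_n, \tag{2.8}$$

*where*

$$c(t)=\frac{\beta\nu t}{1-\beta\kappa t}+\frac{B\kappa\eta}{1-B\kappa^2t^2}<1\qquad(0\le t<\tilde r).$$

*Proof.* Take $x^\star=0$. We first show that if $\|x\|,\|y\|,\|z\|\le t$ with $0<t<r$, then $A=A(x,y,z)$ satisfies

$$\|A-A_\star\|\le\kappa t,\qquad \|A-[x,0;F]\|\le\nu t. \tag{2.9}$$

In case (a), (2.2) and (2.3) give $\|[z,x;F]-[z,y;F]\|\le\min\{2M,4M_0\}t$. They also give $\|[x,y;F]-A_\star\|\le2M_0t$ and $\|[x,y;F]-[x,0;F]\|\le Mt$. These bounds imply (2.9).

In cases (b) and (c), put $K=F'-A_\star$. We pair the two ends of the segment from $y$ to $z$ with the adjacent sides of the triangle $xyz$. For $0\le\tau\le\frac12$,

$$\begin{aligned}
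A-A_\star={}&\int_0^\tau\big[K(y+u(x-y))-K(y+u(z-y))\big]du\\
&+\int_0^\tau\big[K(z+u(x-z))-K(z+u(y-z))\big]du\\
&+\int_\tau^1\big[K(y+u(x-y))+K(z+u(x-z))\big]du\\
&-\int_\tau^{1-\tau}K(y+u(z-y))\,du .
\end{aligned} \tag{2.10}$$

By (2.4), the first two integrals have norms at most $M\tau^2\|x-z\|$ and $M\tau^2\|x-y\|$. We bound the other two by the center condition. This gives $\|A-A_\star\|\le T(x,y)+T(x,z)$, where

$$T(x,y)=M\tau^2\|x-y\|+2M_0\int_\tau^1\|y+u(x-y)\|\,du+M_0(1-2\tau)t .$$

With $s=\|x-y\|/(2t)$, we have

$$\|y+u(x-y)\|^2=u\|x\|^2+(1-u)\|y\|^2-u(1-u)\|x-y\|^2\le t^2h_s(u)^2 .$$

Hence $T(x,y)\le\frac t2\Phi(s,\tau)$. Choosing the best $\tau$ proves the first bound in case (b).

In case (c), take $\tau=\frac12$. The function $T$ is convex on $[-t,t]^2$, and its values at the corners are $M_0t$ and $\frac12(M_0+M)t$. This proves the first bound there.

For the second bound, take $\tau=\frac12$ in (2.10). The last integral vanishes, and the third equals

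$$\frac12\int_0^1\Big[K\big(ux+(1-u)\tfrac{x+y}2\big)+K\big(ux+(1-u)\tfrac{x+z}2\big)\Big]du .$$

Subtracting $[x,0;F]-A_\star=\int_0^1K(ux)\,du$, we obtain

$$\|A-[x,0;F]\|\le\tfrac M4\big(\|x-y\|+\|x+y\|+\|x-z\|+\|x+z\|\big).$$

The right side is at most $\sqrt2Mt$ by the parallelogram law, and at most $Mt$ if $i=1$. Thus (2.9) holds.

Now suppose that $t_n<r$. Since $Q(\tilde r)=0$, we have $\beta\kappa\tilde r<1$, so $k=\beta\varepsilon_n<1$. From $\|A_\star v\|\ge\|v\|/\beta$ it follows that $A_n$ has full column rank, and that $A_n^\dagger=(A_n^TA_n)^{-1}A_n^T$ has norm at most $\beta/(1-k)$.

Put $b=F(0)$, $v=A_n^\dagger b$ and $a=\|A_\star v\|$. The vector $A_nv$ is an orthogonal projection of $b$, so $\|A_nv-b/2\|=\|b\|/2$. Since $A_\star v\perp b$ and $\|(A_n-A_\star)v\|\le ka$,

$$\sqrt{a^2+\|b\|^2/4}=\|A_\star v-b/2\|\le\|b\|/2+ka .$$

Squaring gives $(1-k^2)a\le k\|b\|$. Therefore $\|A_n^\dagger b\|\le\beta k\eta/(1-k^2)$. The identity

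$$x_{n+1}=A_n^\dagger\big(A_n-[x_n,0;F]\big)x_n-A_n^\dagger b$$

and (2.9) now yield (2.8).

The function $c$ is increasing, and $c(\tilde r)=1$. By induction, all iterates exist, $t_{n+1}\le t_n$, and $t_{n+3}\le c(t_0)t_n$. Hence $x_n\to0$. $\square$

To show that (2.6) is optimal, we need an extension result that preserves both bounds in (2.4). For $\ell=1$ it follows from Wells's theorem [15]. Our construction modifies the convex envelope formula of Azagra, Le Gruyer and Mudarra [3] so that the center bound also survives.

**Lemma 2.2.** *Let $0<\ell\le1$, and let $E\subset\mathbb R^2$ be nonempty and compact. Let $\psi:E\to\mathbb R$ be $1$-Lipschitz, with $|\psi(X)|\le\ell\|X\|$. Then there is $G\in C^1(\mathbb R^3)$ such that $\nabla G$ is $1$-Lipschitz, $\|\nabla G(z)\|\le\ell\|z\|$ for all $z$, and*

$$G(X,0)=0,\qquad \nabla G(X,0)=(0,0,\psi(X))\qquad(X\in E).$$

*Proof.* For $X\in E$ and $0\le\theta\le1$, put $\zeta=(X,-\psi(X))$ and $m=\sqrt{\ell^2+(1-\ell^2)\theta^2}$. For $p\in\mathbb R^3$, define

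$$H_{X,\theta}(p)=\frac{\|p\|^2+2\theta\langle p,\zeta\rangle+\|\zeta\|^2}{2(1+m)}-\frac{\|X\|^2}2,\qquad H=\max_{X,\theta}H_{X,\theta}.$$

Since $m\le1$, the function $H(p)-\|p\|^2/4$ is convex. We use the following standard facts [6, Chapters VI and X].

- The conjugate $H^*$ is convex and has a $2$-Lipschitz gradient.
- We have $p=\nabla H^*(z)$ if and only if $z\in\partial H(p)$.
- The set $\partial H(p)$ is the convex hull of the gradients $(p+\theta\zeta)/(1+m)$, taken over the maximizing pairs $(X,\theta)$.

Set $G(z)=H^*(z)-\|z\|^2/2$. Its Hessian lies between $-I$ and $I$ almost everywhere, so $\nabla G$ is $1$-Lipschitz. Also $\nabla G(z)=p-z$ whenever $z\in\partial H(p)$.

For fixed $p$, the set $\{z:\|p-z\|\le\ell\|z\|\}$ is convex. So it suffices to check the center bound for $z=(p+\theta\zeta)/(1+m)$ with $(X,\theta)$ maximizing. Using $m^2-\ell^2=(1-\ell^2)\theta^2$, we find

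$$\begin{aligned}
\|p-z\|^2-\ell^2\|z\|^2&=\frac{\theta\big[(1-\ell^2)\theta(\|p\|^2+\|\zeta\|^2)-2(m+\ell^2)\langle p,\zeta\rangle\big]}{(1+m)^2}\\
&=-2m\theta\,\partial_\theta H_{X,\theta}(p).
\end{aligned}$$

At a maximizer, either $\theta=0$ or $\partial_\theta H_{X,\theta}(p)\ge0$. The center bound follows.

Finally, let $Y\in E$ and $p=(Y,\psi(Y))$. Put $R=\|X\|^2+\|Y\|^2$. Then

$$\begin{aligned}
\|p\|^2+2\theta\langle p,\zeta\rangle+\|\zeta\|^2
&=R+(1-\theta)\big(\psi(X)^2+\psi(Y)^2\big)\\
&\quad+\theta\big[(\psi(X)-\psi(Y))^2+2\langle X,Y\rangle\big]\\
&\le\big(1+\ell^2+(1-\ell^2)\theta\big)R\le(1+m)R,
\end{aligned}$$

where the last step is the Cauchy–Schwarz inequality. Hence $H_{X,\theta}(p)\le\|Y\|^2/2$, with equality for $X=Y$ and $\theta=1$. It follows that $(Y,0)\in\partial H(p)$ and $H^*(Y,0)=\|Y\|^2/2$. These are the interpolation conditions. $\square$

**Theorem 2.3.** *Let $j>i\ge3$, $0<M_0\le M$ and $B,\eta,r>0$. Let $\kappa$ be as in case* (a) *or* (b), *and suppose that*

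$$B\kappa\eta+B\kappa^2r^2>1. \tag{2.11}$$

*Then there are $F\in C^\infty(\mathbb R^i,\mathbb R^j)$ and a divided difference, equal to* (1.4) *in case* (b), *with the following properties. The point $x^\star=0$ is a strict local minimizer of $f$, conditions* (2.1)–(2.3) *hold on $\mathbb R^i$, and some starting points in $U(0,r)$ give $\|x_1\|>r$.*

*Consequently, in these cases, a positive radius that depends only on $B,\eta,M,M_0$ and gives the conclusion of Theorem 2.1 exists if and only if $B\kappa\eta<1$.*

For $D=U(0,r)$, the iteration in this theorem leaves the domain at its first step.

*Proof.* We begin with two facts about $\Phi$. It is concave in $s$. It is convex in $\tau$, because

$$\partial_\tau\Phi=8Ms\tau-4M_0h_s(\tau)-4M_0 \tag{2.12}$$

is nondecreasing on $[0,\frac12]$. By the minimax theorem [14], in case (b),

$$\kappa=\max_s\min_\tau\Phi(s,\tau). \tag{2.13}$$

For small $s>0$, the inner minimum is attained at $\tau=\frac12$ and is at least $Ms+2M_0\sqrt{1-s^2}>2M_0$. For $s=0$ it equals $2M_0$. So $\kappa>2M_0$ in both cases, and every maximizer $s$ in (2.13) is positive.

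Replace $\eta$ by $\min\{\eta,1/(B\kappa)\}$. This preserves (2.11) and ensures that $2BM_0\eta<1$. By (2.11), we can choose $t\in(0,r)$ such that

$$k=\beta\kappa t<1,\qquad \frac{\beta\eta k}{1-k^2}>r .$$

Let $v_1,\dots,v_j$ be the standard basis of $\mathbb R^j$, and identify $\mathbb R^i$ with the span of the first $i$ vectors. Put

$$w=\frac{-2kv_3+(1-k^2)v_{i+1}}{1+k^2},\qquad F(x)=\frac x\beta+\eta v_{i+1}+g(x)w .$$

Here $\|w\|=1$, and $g$ will satisfy

$$g(0)=0,\qquad\|\nabla g(x)\|\le2M_0\|x\|,\qquad\|\nabla g(x)-\nabla g(y)\|\le2M\|x-y\|. \tag{2.14}$$

Then (2.1) holds. Moreover, $0$ is a strict local minimizer, since

$$\|F(x)\|^2\ge\eta^2+(1/B-2M_0\eta)\|x\|^2-O(\|x\|^3).$$

We shall find starting points of norm $t$ such that

$$x_0\perp v_3,\qquad g(x_0)=0,\qquad A_0=A_\star+\kappa t\,wv_3^T. \tag{2.15}$$

Given (2.15), the columns of $A_0$ are orthogonal, $A_0x_0=x_0/\beta$, and

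$$A_0v_3=\frac{1-k^2}{\beta(1+k^2)}(v_3+kv_{i+1}).$$

Therefore

$$x_1=-\eta A_0^\dagger v_{i+1}=-\frac{\beta\eta k}{1-k^2}\,v_3,$$

and $\|x_1\|>r$, as required.

*Case* (a). Take $g=0$, $x_0=tv_1$, $x_{-1}=-tv_1$ and $x_{-2}=tv_2$. Let $\Omega=v_3v_1^T-v_1v_3^T$, and let $\pi$ be the nearest-point projection onto the closed ball of radius $t$ about $0$. Define $[x,y;F]=A_\star+w\,\gamma(x,y)^T$, where

$$\gamma(x_0,y)=M_0\Omega(x_0-y),\qquad\gamma(x_{-2},y)=\min\{M,2M_0\}\,\Omega\pi(y),$$

and $\gamma(x,y)=0$ for all other $x$.

Since $\Omega$ is skew and $\Omega v_2=0$, we have $\gamma(x,y)\perp x-y$ and $\gamma(x,x)=0$. So this is a divided difference. Condition (2.2) holds because $\pi$ is $1$-Lipschitz. Condition (2.3) holds because $2\|\pi(y)\|\le t+\|y\|$. Substitution in (1.3) gives (2.15).

*Case* (b). Let $s$ attain the maximum in (2.13), and let $\tau$ minimize $\Phi(s,\cdot)$. By (2.12), $\tau>0$. Consider the chord

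$$X(u)=\big(\sqrt{1-s^2},\,s(2u-1)\big),\qquad 0\le u\le1,$$

on which $\|X(u)\|=h_s(u)$. Define

$$\varphi(u)=\begin{cases}2M_0h_s(\tau)-4Ms(\tau-u),&0\le u\le\tau,\\ 2M_0h_s(u),&\tau\le u\le1.\end{cases}$$

Formula (2.12) says that $\partial_\tau\Phi(s,\tau)=-2(\varphi(0)+2M_0)$. Hence $\varphi(0)\ge-2M_0$, with equality unless $\tau=\frac12$. It follows that

$$2\int_0^1\varphi(u)\,du-\varphi(0)=4Ms\tau^2+4M_0\int_\tau^1h_s(u)\,du-(1-2\tau)\varphi(0)=\kappa. \tag{2.16}$$

For $u\le\tau$, we have $\varphi(u)\le2M_0h_s(\tau)\le2M_0h_s(u)$, and

$$\varphi(u)=\varphi(0)+4Msu\ge-2M_0(1-2su)\ge-2M_0h_s(u).$$

Thus $|\varphi(u)|\le2M_0\|X(u)\|$ on the whole chord. Also, $\varphi$ is $2M$-Lipschitz with respect to arc length.

Apply Lemma 2.2 with $\ell=M_0/M$ and with $E$ the chord together with the origin. Take $\psi(X(u))=\varphi(u)/(2M)$ and $\psi(0)=0$. Put $g(x)=2Mt^2G(\hat x/t)$, where $\hat x$ consists of the first three coordinates of $x$. Then (2.14) holds, and so do (2.2) and (2.3) for (1.4).

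Take $x_0=tX(1)$ and $x_{-1}=x_{-2}=tX(0)$. Then $A_0=2[x_0,x_{-1};F]-F'(x_{-1})$. Since $\nabla g(tX(u))=t\varphi(u)v_3$, equation (2.16) gives (2.15).

It remains to make $g$ smooth. Let $\mu_\delta$ be a smooth probability density on $i\times i$ matrices, supported in $\|W-I\|\le\delta$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Put $g_\delta(0)=0$ and

$$g_\delta(x)=\chi(\delta\log\|x\|)\int g(Wx)\,\mu_\delta(W)\,dW\qquad(x\neq0).$$

The integral is smooth away from $0$, so $g_\delta\in C^\infty$.

Averaging multiplies the constants in (2.14) by at most $(1+\delta)^2$. The cutoff has first and second derivatives of orders $\delta/\|x\|$ and $\delta/\|x\|^2$, so it adds $O(\delta)$ to those constants. Hence $g_\delta/(1+C\delta)$ satisfies (2.14) for a suitable $C$. It tends to $g$ in $C^1$ on compact sets, so $\|x_1\|>r$ persists for small $\delta$. By continuity, the starting points may also be taken distinct.

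If $B\kappa\eta\ge1$, then (2.11) holds for every $r>0$. Together with Theorem 2.1, this proves the last assertion. $\square$

We now allow the neighborhood to depend on the individual problem. Say that $x^\star$ *attracts* (TPM) if for every $r>0$ there is $r'>0$ with the following property: from all starting points in $U(x^\star,r')$, the iterates exist, stay in $U(x^\star,r)$ and tend to $x^\star$.

We use the condition

$$\|A(x,y,z)-F'(x)\|\le\omega(r)\|x-y\|\quad\text{for }x,y,z\in U(x^\star,r),\qquad \lim_{r\to0}\omega(r)=0. \tag{2.17}$$

Note that

$$A(x,y,z)-F'(x)=\big([x,y;F]-[x,x;F]\big)-\big([z,y;F]-[z,x;F]\big).$$

Thus (1.5) implies (2.17) with $\omega(r)=2Nr$. Condition (2.17) also holds whenever $(x,y)\mapsto[x,y;F]$ is $C^1$. For $F\in C^2$, this covers (1.4) and the usual coordinatewise divided difference.

**Theorem 2.4.** *Let $F\in C^2$, let $x^\star$ be a stationary point of $f$ at which $A_\star$ has full column rank, and assume* (2.17). *Put $S=\sum_lF_l(x^\star)\nabla^2F_l(x^\star)$. Let $\lambda$ be the largest eigenvalue and $\rho$ the spectral radius of $(A_\star^TA_\star)^{-1}S$.*

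(i) *Suppose that $\lambda\ne1$. Then $x^\star$ attracts* (TPM) *if and only if $\lambda<1$ and $x^\star$ is both a local minimizer and an isolated stationary point of $f$.*

(ii) *If $\rho<1$, then $x^\star$ attracts* (TPM), *and every run tending to $x^\star$ satisfies $\limsup e_n^{1/n}\le\rho$. Equality occurs for starting points arbitrarily close to $x^\star$.*

The role of $\rho$ is classical for the Gauss–Newton method [8, 10]. The energy function below is of the kind used for inertial methods [7].

*Proof.* After an affine change of variables, $x^\star=0$ and $A_\star^TA_\star=I$. Then $\nabla^2f(0)=I+S$. Put $\Delta_n=x_{n+1}-x_n$. Near $0$, the matrix $A_n$ has full rank, and

$$\Delta_n+\nabla f(x_n)=(I-A_n^TA_n)\Delta_n-(A_n-F'(x_n))^TF(x_n).$$

By (2.17), for every $\delta>0$ there is $r>0$ such that $x_n,x_{n-1},x_{n-2}\in U(0,r)$ implies

$$\|\Delta_n+\nabla f(x_n)\|\le\delta(\|\Delta_n\|+\|\Delta_{n-1}\|), \tag{2.18}$$

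$$\|x_{n+1}+Sx_n\|\le\delta(e_n+e_{n-1}). \tag{2.19}$$

Here (2.19) follows from (2.18), applied with a smaller $\delta$, and from $\nabla f(x)=(I+S)x+o(\|x\|)$.

*Descent.* Suppose that $\lambda<1$. Take $\delta=(1-\lambda)/7$ and put $R=(1+\rho+2\delta)r$. By (2.19), $e_{n+1}\le R$. For small $r$, we have $\nabla^2f\preceq(1+\lambda+\delta)I$ on $\overline U(0,R)$. Taylor's formula and (2.18) then give

$$f(x_{n+1})-f(x_n)\le-\Big(\frac{1-\lambda}2-2\delta\Big)\|\Delta_n\|^2+\frac\delta2\|\Delta_{n-1}\|^2 .$$

Hence $V_n=f(x_n)+\frac\delta2\|\Delta_{n-1}\|^2$ satisfies

$$V_{n+1}\le V_n-\delta\|\Delta_n\|^2. \tag{2.20}$$

*Sufficiency in* (i). For small $r$, the origin is the only stationary point and the only minimizer of $f$ on $\overline U(0,R)$. Therefore

$$f_r=\min\{f(x):r\le\|x\|\le R\}>f(0).$$

Starting points close to $0$ give $V_0<f_r$. By induction, $e_{n+1}\le R$ and $f(x_{n+1})<f_r$, so $e_{n+1}<r$. Now (2.20) gives $\Delta_n\to0$, and (2.18) gives $\nabla f(x_n)\to0$. Hence $x_n\to0$.

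*An invariant cone.* Suppose that $\rho>0$. Let $P$ be the spectral projection of $S$ for the eigenvalues of modulus $\rho$. Let $\rho'<\rho$ be the largest modulus of the other eigenvalues, or $0$ if there are none. Put

$$p_n=\|Px_n\|,\qquad q_n=\|x_n-Px_n\|,\qquad C=\max\{1,4/\rho\}.$$

If $q_n\le p_n$ and $e_{n-1}\le Cp_n$, then (2.19) gives, with $\delta'=(2+C)\delta$,

$$p_{n+1}\ge(\rho-\delta')p_n,\qquad q_{n+1}\le(\rho'+\delta')p_n. \tag{2.21}$$

For $\delta'\le(\rho-\rho')/2$, it follows that $q_{n+1}\le p_{n+1}$ and $e_n\le Cp_{n+1}$. These two conditions hold initially if all three starting points equal a nonzero vector in the range of $P$. For such a run, (2.21) holds as long as the iterates stay in $U(0,r)$.

*Necessity in* (i). Suppose that $0$ attracts (TPM). If $\lambda>1$, then $\rho>1$. Taking also $\delta'<\rho-1$ in (2.21), we obtain runs that start arbitrarily near $0$ and leave $U(0,r)$. This is impossible, so $\lambda<1$.

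Now start from $(z,z,z)$ with $z$ near $0$. By (2.20), $f(z)=V_0\ge\lim V_n=f(0)$, so $0$ is a local minimizer. If $z$ is stationary, the run is constant, so $z=0$.

*Proof of* (ii). If $\rho<1$, then $I+S$ is positive definite, so (i) applies. Along a run tending to $0$, (2.19) eventually holds for every $\delta>0$. Thus $\limsup e_n^{1/n}$ is at most the positive root of $\xi^2=(\rho+\delta)\xi+\delta$, and this root tends to $\rho$ as $\delta\to0$.

If $\rho>0$, then along the runs in the cone, (2.21) eventually holds for every $\delta'>0$. This gives equality. For $\rho=0$, equality is automatic. $\square$

**Remark 2.5.** In case (b), the choices $\tau=\frac12$ and $\tau=0$ show that $\kappa\le\min\{2M_0+M,\,6M_0\}$.

If $M_0=M$, then (2.12) is nonpositive, so $\tau=\frac12$ is optimal. Integration gives

$$\frac\kappa M=\max_{0<s<1}\Big\{1+s+\frac{1-s^2}{s}\operatorname{artanh}s\Big\}=2.3398\ldots,$$

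with the maximum near $s=0.62$. For $M_0=M$, condition (2.6) therefore takes the following forms.

| Divided difference | Residual condition |
|---|---|
| arbitrary | $BM\eta<1/4$ |
| mean-value | $BM\eta<0.4273\ldots$ |
| one unknown | $BM\eta<1/2$ |

The last constant cannot be increased either. The map $F(x)=(x/\beta,\ \eta+Mx^2)$ has $\lambda=2BM\eta$, so Theorem 2.4 excludes attraction when $BM\eta>1/2$.

**Remark 2.6.** The radius $r_\star$ of [2, Theorem 2.1] is the positive root of

$$\begin{aligned}
q(r)={}&B\big[(\alpha+2(M_0+M)r)(M+4Nr)r+2(M_0+M)\eta\big]\\
&+4(M_0+M)B(\alpha+(M_0+M)r)r-1 .
\end{aligned}$$

Put $k=2\beta(M_0+M)r_\star$ and $m=\beta Mr_\star$, so that $2m<k$. Since $\beta\alpha\ge1$,

$$0=q(r_\star)\ge m(1+k)+2k+k^2+2B(M_0+M)\eta-1 .$$

Hence $k<1$. In each of the cases (a)–(c),

$$Q(r_\star)\le3m(1+k)+k^2+2B(M_0+M)\eta-1\le2m(1+k)-2k<0 .$$

Thus $\tilde r>r_\star$, whatever $N$ and $\alpha$ may be.

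The error estimates in [2] come from inserting bounds for $\varepsilon_n$ and $d_n$ into

$$\frac{B[(\alpha+\varepsilon_n)d_ne_n+\eta\varepsilon_n]}{1-B(2\alpha+\varepsilon_n)\varepsilon_n}.$$

When its denominator is positive, this expression is at least the first bound in (2.8), because $\beta\le B\alpha$.

**Remark 2.7.** If (1.5) holds, then (2.9) is also valid on $U(x^\star,r)$ with $\kappa=2M_0+4Nr$ and $\nu=M+4Nr$. The proof of Theorem 2.1 then gives an invariant convergence ball whenever $2BM_0\eta<1$, with a radius that depends on $N$.

The smooth examples in case (b) of Theorem 2.3 satisfy (1.5) on bounded sets. So this dependence on $N$ is unavoidable in the range $1/\kappa\le B\eta<1/(2M_0)$, with $\kappa$ as in (b).

We have not determined whether $x^\star$ always attracts (TPM) in that range when $F'$ is merely Lipschitz. We also do not claim that $\tilde r$ is the optimal radius, or that $\kappa$ is optimal for $i=2$.

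## 3. Numerical examples

**Example 3.1.** Consider the example of [2],

$$F(x)=(x+1,\ \mu x^2+x-1),\qquad x\in\mathbb R,\quad \mu\neq0.$$

Here $x^\star=0$, $B=\frac12$, $\eta=\sqrt2$ and $M=M_0=|\mu|$.

The main theorem of [2] requires $|\mu|<\sqrt2/4$. Case (c) of Theorem 2.1, like [2, Remark 2.5], requires $|\mu|<\sqrt2/2$. For $\mu=\frac14$, we find

$$r_\star\approx0.172,\qquad\tilde r\approx1.444 .$$

Furthermore, $\lambda=-\mu$ and $f'(x)=2(1-\mu)x+3\mu x^2+2\mu^2x^3$. By Theorem 2.4, for $\mu\ne-1$ the origin attracts (TPM) exactly when $|\mu|<1$.

**Example 3.2.** Let $v\in\mathbb R^i$ be a unit vector, and let $x_+$ denote the componentwise positive part of $x$. For $\mu\ne0$, put

$$F(x)=\big(x+v,\ x-v+\mu\|x_+\|^2v\big)\in\mathbb R^{2i}.$$

The constants at $x^\star=0$ are the same as in Example 3.1, and (1.4) is computed from scalar difference quotients. Since $F$ is not twice differentiable at $0$, the results of [2] do not apply.

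Case (b) of Theorem 2.1 gives convergence in every dimension for

$$|\mu|<\frac{\sqrt2}{2.3398\ldots}=0.604\ldots.$$

For $\mu=\frac14$, the radius is $\tilde r\approx1.075$.

**Example 3.3.** Let $F(x)=(x,\ \cos x,\ \mu x^2)$. At $x^\star=0$, we have $B=\eta=1$ and $2M_0\ge\sqrt{1+4\mu^2}$. Every residual condition above therefore fails, and $BM_0\eta$ can be arbitrarily large. Moreover, $f''(0)=0$.

However, $\lambda=-1$, and $f'(x)=x-\sin x\cos x+2\mu^2x^3$ has the sign of $x$. By Theorem 2.4, the origin attracts (TPM) for every $\mu$.
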